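# ON ROBUST CYCLIC CONVERGENCE OF FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

We consider continuous time fictitious play in two-player games. For every $\kappa\ge4$ we construct an open set of games with a dense subset in which play converges cyclically, from an open set of initial beliefs, to an equilibrium where each player mixes $\kappa$ pure strategies. The exceptions to the nonconvergence theorem of Krishna and Sjöström therefore do not lie in a closed set of measure zero, contrary to the statement of that theorem.

**1. Introduction.** Under fictitious play (Brown 1951) each player responds optimally to the average of the opponent's past choices. The process approaches equilibrium in zero-sum games (Robinson 1951) and in nondegenerate $2\times n$ games (Berger 2005). Shapley (1964) found a $3\times3$ game in which it repeats a cycle of pure strategy pairs at an ever slower pace and does not converge.

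Krishna and Sjöström (1998), building on Rosenmüller (1971), argued that this failure is typical. Their Theorem 1 concerns continuous time fictitious play (CFP). It asserts that, outside a *closed* set of games of measure zero, CFP cannot converge along a fixed cycle from an open set of initial conditions unless the limit uses at most two strategies of each player. Such convergence would then be confined to a nowhere dense set of games. The result continues to be cited in work on learning cycles (see Biggar and Papadimitriou 2026).

The closest result in the opposite direction is due to van Strien and Sparrow (2011). For an open set of $3\times3$ games they found countably many orbits that converge cyclically to the interior equilibrium. As they point out, this is consistent with the theorem, which concerns open sets of initial conditions.

Our main result (Theorem 1) is that, for every support size $\kappa\ge4$, cyclic convergence from an open set of initial conditions occurs *densely in an open set of games*. Thus the theorem of Krishna and Sjöström is false as stated, and no open and dense condition on the payoffs can restore it. We can also prescribe the rate of convergence to be $t^{-1/s}$ for any odd $s\le2\kappa-3$. In §9 we show that $t^{-1/(2\kappa-3)}$ is the slowest possible rate of cyclic convergence to a completely mixed equilibrium of a nonsingular $\kappa\times\kappa$ game.

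We do not claim that our games have positive measure. The weaker assertion that the exceptional games have Lebesgue measure zero is not contradicted. Support size three is left open.

The method draws on nonhyperbolic dynamics. We realize as a return map of CFP a homogeneous version of the border-collision normal form (Nusse and Yorke 1992, Simpson 2016), in which Glendinning and Simpson (2022) have exhibited heterodimensional cycles. The overlapping branches in §6 adapt the blenders of Bonatti and Díaz (1996). Producing them from long passages near a heterodimensional cycle follows an idea of Li and Turaev (2024). The use of nonreal eigenvalues in successive positions to equalize moduli goes back to Bonatti, Díaz and Pujals (2003). Since only finitely many payoffs can be perturbed here, we prove what we need directly.

**2. Fictitious play and scores.** Let $(A,B)$ be an $I\times J$ bimatrix game. A CFP is a continuous path of mixed strategies $(p(t),q(t))$, $t\ge1$, whose right derivatives satisfy
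$$t\dot p=i(t)-p,\qquad t\dot q=j(t)-q,$$
where $i(t)$ and $j(t)$ are pure best responses to $q(t)$ and $p(t)$. A *run* is a maximal open time interval on which both best responses are unique and constant. The CFP *follows a cycle* if it consists of consecutive runs whose strategy pairs repeat periodically.

The *score* is $S(t)=(U(t),V(t))=(tAq(t),\,tB^Tp(t))$, where each component is taken modulo constant vectors. Each player chooses a strategy with maximal score. During a run $(i,j)$, the velocity of $U$ is column $j$ of $A$ and the velocity of $V$ is row $i$ of $B$.

In a $\kappa\times\kappa$ game the score space has dimension $2\kappa-2$. We call such a game *nonsingular* if $(p,q)\mapsto(Aq,B^Tp)$ is an injective map from pairs of mixed strategies to the score space. The nonsingular games form an open dense set.

Switches occur on indifference hyperplanes, and a run projects one such hyperplane to the next along its velocity. A cyclic sequence of runs therefore defines a linear return map. If the players switch one at a time and the velocities are transversal to the hyperplanes, this map has determinant one. Indeed, each projection preserves the contraction of the volume form with the velocity. At a switch the velocity changes by a vector tangent to the hyperplane, so the contracted forms agree there. This is the geometric form of Lemma 2 of Krishna and Sjöström (1998).

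We write $f\asymp g$ if $f/g$ stays between two positive constants.

**3. The main result.**

THEOREM 1. *Let $4\le\kappa\le\min(I,J)$. There is a nonempty open set $\mathcal O$ of $I\times J$ games such that, for each odd $s$ with $1\le s\le2\kappa-3$, the following holds for a dense set of games in $\mathcal O$. There are a Nash equilibrium $(p^*,q^*)$ with $\#\operatorname{supp}p^*=\#\operatorname{supp}q^*=\kappa$, a cycle, and a nonempty open set of initial conditions from which a CFP follows that cycle and satisfies*
$$\|(p(t),q(t))-(p^*,q^*)\|\asymp t^{-1/s}.$$

Any closed set containing these games contains $\mathcal O$, and so has positive measure.

**3.1. An outline of the proof.** We need a cycle whose return map fixes a score from which the cycle is actually played, and has all its eigenvalues on the unit circle.

*Step 1: A model.* In §4 we study a map with two linear pieces, $L$ and $H$, each with an invariant ray. An orbit from the $L$-ray to the $H$-ray persists under perturbation. An orbit in the other direction, called a link, requires one equation to hold.

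*Step 2: Closing.* Near a link, a product $L^nRH^m$ can be given any characteristic polynomial with determinant one and root one, with a fixed vector that really follows this product (§5).

*Step 3: Density.* One link generates further links at a dense subset of an open set of parameters (§6).

*Step 4: Realization.* The model is the return map of CFP in an open set of games, and the payoffs control all its parameters (§7).

**4. A piecewise linear map.** Put $d=2\kappa-3$, and let $\mathcal P$ be the space of real polynomials in $w$ of degree less than $d$. A *parameter* $\theta=(P,Q)$ is a pair of real polynomials
$$P=\prod_{i=1}^d(1-\lambda_iw),\qquad Q=\prod_{i=1}^d(1-\mu_iw),\qquad \prod\lambda_i=\prod\mu_i=1.$$
Define linear maps of $\mathcal P$ by
$$Lz=\frac{z-z(0)P}{w},\qquad Hz=\frac{z-z(0)Q}{w}.$$
Their eigenvalues are the $\lambda_i$ and the $\mu_i$, which will always be simple. The eigenvectors are $e_i=P/(1-\lambda_iw)$ and $f_i=-Q/(1-\mu_iw)$. The dual coordinates $e_i^*$ and $f_i^*$ are nonzero multiples of evaluation at $1/\lambda_i$ and $1/\mu_i$. Checking on eigenvectors gives the expansions at zero and at infinity
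$$\sum_{n\ge0}(L^nz)(0)w^n=\frac zP,\qquad \sum_{n\ge1}(L^{-n}z)(0)w^{-n}=-\frac zP,\tag{1}$$
and likewise for $H$ and $Q$.

**The base parameter.** Let $T=\prod_{j=1}^{\kappa-4}(1-\eta_jw)(1-\bar\eta_jw)$, where the $\eta_j,\bar\eta_j$ are distinct and have modulus one. They will be chosen in §7. Define $\theta^0=(P^0,Q^0)$ by
$$P^0=(1-w)(1+2w+2w^2)(1+\tfrac12w^2)\,T,$$
$$Q^0=(1-w)(1-4w)(1+0.7w+0.5w^2)(1-\tfrac12w)\,T.$$
All decimals in equations are exact. Order the eigenvalues as
$$\lambda=(\alpha,\bar\alpha,1,\eta_1,\bar\eta_1,\dots,\beta,\bar\beta),\qquad \mu=(4,1,\eta_1,\bar\eta_1,\dots,\gamma,\bar\gamma,\tfrac12),$$
where $\alpha=-1+i$, $\beta^2=-\frac12$ and $|\gamma|^2=\frac12$. Put $R_0=HL^2$ and
$$\zeta^0=-(1+w)(1-4w)(1+\tfrac12w^2)\,T,\qquad v^0=(8+7w)(1+0.7w+0.5w^2)(1-\tfrac12w)\,T.$$
At $\theta^0$ define the closed sets
$$\mathcal K_L=\operatorname{cl}\{L^{-n-1}\zeta^0,\ v^0,\ Lv^0,\ L^nR_0v^0:n\ge0\},$$
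$$\mathcal K_H=\operatorname{cl}\{H^n\zeta^0,\ H^{-n-1}v^0,\ L^2v^0:n\ge0\}.$$

LEMMA 1. *The half-orbits listed in $\mathcal K_L$ and $\mathcal K_H$ converge to positive multiples of $e_3$ and $f_2$, respectively. We have $z(0)>0$ on $\mathcal K_L$, $z(0)<0$ on $\mathcal K_H$, and $z(1)>0$ on both.*

PROOF. Multiplication by $T$ intertwines the maps for $\kappa=4$ with those for general $\kappa$, so take $T=1$. Both maps preserve $z(1)$, and $\zeta^0(1),v^0(1)>0$. The poles of the four fractions below show that each half-orbit converges to a multiple of $e_3$ or $f_2$. We read off the signs from (1), writing $x=1/w$.

First,
$$-\zeta^0/P^0=\frac{x(1+x)(4-x)}{(1-x)(2+2x+x^2)}.$$
Its coefficients begin $2,\,1.5,\,0.5,\,1.75$. Their deviation from $1.2$ is multiplied by $-\frac14$ every four steps, so they are positive.

Second,
$$-\zeta^0/Q^0=\frac{(1+w)(1+\frac12w^2)}{(1-w)(1+0.2w+0.15w^2-0.25w^3)}.$$
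Its coefficients satisfy $y_0=1$ and $y_n=s_n-0.2y_{n-1}-0.15y_{n-2}+0.25y_{n-3}$, where $2\le s_n\le3$ for $n\ge1$. By induction $0.6\le y_n\le4$.

Third, $-v^0/Q^0=-x(7+8x)/((1-x)(4-x))$ has negative coefficients with a negative limit.

Finally, the constant terms of $v^0,Lv^0,L^2v^0$ are $8,\,0.6,\,-2$, and
$$R_0v^0/P^0=\frac{1.15+3.15w-w^2}{(1-w)(1+\frac12w^2)}.$$
These coefficients begin $1.15,\,4.3$. Their deviation from $2.2$ is multiplied by $-\frac12$ every two steps, so they are positive. □

**Nearby parameters.** Fix any open cones $\Omega_L\supset\mathcal K_L$ and $\Omega_H\supset\mathcal K_H$. A *word* is a finite product of the letters $L$ and $H$. A finite or infinite orbit is *admissible* if, read forward in time, it applies $L$ only to points of $\Omega_L$ and $H$ only to points of $\Omega_H$.

Near $\theta^0$ label the eigenvalues by continuity, and write
$$\alpha=\lambda_1,\quad a=\lambda_3,\quad \rho=\mu_1,\quad b=\mu_2,\qquad \hat L=L/a,\quad \hat H=H/b.$$
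Let $\Theta$ consist of the parameters in a small neighborhood of $\theta^0$ for which $P$ and $Q$ are coprime, $a<1<b$, and the moduli in each list decrease strictly except between conjugates.

For each $k\in\{1,\dots,d-1\}$ other than $2$, exactly one of $(\lambda_k,\lambda_{k+1})$ and $(\mu_k,\mu_{k+1})$ is a conjugate pair. Call $k$ an *$L$-index* or an *$H$-index* accordingly, and let $\phi_k$ be the argument of the first member of that pair. The $H$-indices are $3,5,\dots,d-2$. As coordinates for $\theta$ we use $a,b,\rho$, the $\phi_k$, and the moduli of all conjugate pairs except $(\lambda_{d-1},\lambda_d)$. Along a *$\rho$-segment* only the coordinate $\rho$ varies, so $L$ stays fixed.

For a word $R$ put
$$C_k=\det(f_i^*e_j)_{i,j\le k},\qquad D_k(R)=\det(e_i^*Rf_j)_{i,j\le k}.$$
The numbers $C_2$ and $D_2(R)$ are purely imaginary. Write $P_{\le k},P_{>k},Q_{\le k},Q_{>k}$ for the partial products in $P$ and $Q$. The span of $e_1,\dots,e_k$ consists of $P_{>k}$ times the polynomials of degree less than $k$. By interpolation, $C_k\ne0$ on $\Theta$.

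Similarly, the real plane
$$\Sigma=\{z\in\operatorname{span}(e_1,e_2,e_3):f_1^*z=0\}$$
consists of $(1-\rho w)P_{>3}$ times the real polynomials of degree at most one. Hence
$$(f_2^*,e_3^*):\Sigma\to\mathbb R^2\quad\text{and}\quad f_3^*:\Sigma\to\mathbb C\quad\text{are isomorphisms.}\tag{2}$$
Put $\zeta=-(1+w)(1-\rho w)P_{>3}\in\Sigma$. Let $\pi$ be the spectral projection of $L$ onto the real plane $E$ belonging to $\alpha,\bar\alpha$.

DEFINITION 1. A word $R$ is a *link* at $\theta$ if there is $v\in\operatorname{span}(f_1,f_2)$ with
$$f_2^*v=1,\qquad \pi Rv=0,\qquad e_3^*Rv>0,$$
such that the backward $H$-orbit of $v$, its orbit under $R$, and the forward $L$-orbit of $Rv$ are admissible. The link is *regular* if $D_k(R)\neq0$ for all $k\ne2$, and $\operatorname{Im}D_2(R)$ takes both signs on every $\rho$-segment centered at $\theta$.

Put $\nu=\log|\alpha/a|\,/\log|b/\mu_3|>0$.

LEMMA 2. *Suppose the neighborhood defining $\Theta$ is sufficiently small.*

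(i) *On $\Theta$ we have $e_3\in\Omega_L$, $f_2\in\Omega_H$, $e_3^*\zeta>0$ and $f_2^*\zeta>0$. The backward $L$-orbit and the forward $H$-orbit of $\zeta$ are admissible.*

(ii) *At some $\theta_*\in\Theta$ the word $R_0$ is a regular link, $\partial_\rho D_2(R_0)\ne0$, and the following numbers are rationally independent: $1$, $\nu$, the $\phi_k/2\pi$ for $L$-indices, and the $\nu\phi_k/2\pi$ for $H$-indices.*

PROOF. Expand $\zeta$ in the relevant eigenbasis. The components belonging to the perturbed $\eta_j,\bar\eta_j$ vanish at $\theta^0$. They are absent from the backward orbit, and they do not grow along the forward $\hat H$-orbit. All other components are constant or decay at a uniform geometric rate. The normalized half-orbits are therefore uniformly close to those in Lemma 1, which proves (i).

For (ii), let $x(z)$ be the coefficient of $w^2$ in $z/P$. Then
$$w^3R_0z\equiv z-x(z)w^2Q\pmod P.$$
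Divide $w^2Q_{\le k}=M_kP_{\le k}+r_k$, with $\deg r_k<k$. The span of $f_1,\dots,f_k$ consists of the $z=Q_{>k}\ell$ with $\deg\ell<k$, and for these
$$w^3R_0z\equiv Q_{>k}\,\bigl(\ell-x(Q_{>k}\ell)r_k\bigr)\pmod{P_{\le k}}.$$
So on $\Theta$, up to a nonvanishing factor, $D_k(R_0)$ equals $1-x(Q_{>k}r_k)$. This is the coefficient of $w^2$ in $M_kQ_{>k}/P_{>k}$. Up to another such factor it equals
$$\varepsilon_k=1+F_1G_1+F_2G_2,$$
where
$$\sum_j F_jw^j=\prod_{i\le k}\frac{1-w/\mu_i}{1-w/\lambda_i},\qquad \sum_j G_jw^j=\prod_{i>k}\frac{1-\mu_iw}{1-\lambda_iw}.$$
On the $\rho$-segment through $\theta^0$, where $\mu_d=2/\rho$, we find
$$\varepsilon_2=\tfrac3{20}(1-4/\rho)(1+8/\rho).$$
At $\theta^0$, after common factors are cancelled,
$$\varepsilon_1=\frac{-3+33i}{32},\qquad \varepsilon_{d-1}=\frac{1-\bar\beta}2,$$
$$\varepsilon_k=\frac{3(\mu_k-1)(20\mu_k^2+24\mu_k+17)}{80\mu_k}\quad(3\le k\le d-2).$$
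None of these last numbers vanishes, since the roots of the quadratic have squared modulus $17/20$.

Near $\theta^0$ the equation $\varepsilon_2=0$ thus determines $\rho$ as a function of the other coordinates. On this hypersurface $v=-2Q_{>2}r_2$ satisfies $\pi R_0v=0$. This vector depends continuously on $\theta$ and equals $v^0$ at $\theta^0$. The argument for (i) shows that, after rescaling $v$, the word $R_0$ is a link wherever the hypersurface meets $\Theta$. The $\phi_k$ and $\nu$ vary independently there, so we can avoid all rational relations. □

**5. Closing a link.** Let $R$ be a regular link at $\bar\theta\in\Theta$, with vector $v$. By Lemma 2(i) there is a closed convex cone $N$, containing $\zeta(\bar\theta)$ in its interior, whose nonzero elements $z$ have the following properties at $\bar\theta$:

- $f_2^*z>0$ and $e_3^*z>0$;
- if $f_1^*z=0$, the forward $H$-orbit of $z$ is admissible;
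- if $z\in\operatorname{span}(e_1,e_2,e_3)$, the backward $L$-orbit of $z$ is admissible.

The *passage* of type $(m,n)$ through a vector $x$ is the orbit under $\hat L^nR\hat H^m$ from the *entry* $z=\hat H^{-m}x$ to the *exit* $z'=\hat L^nRx$. We allow $m=\infty$ if $x\in\operatorname{span}(f_1,f_2)$, and $n=\infty$ if $\pi Rx=0$. The entry or exit is then defined as a limit.

LEMMA 3. *Consider passages at parameters $\theta_j\to\bar\theta$, with $m_j,n_j\to\infty$ and $(z_j,x_j,z_j')\to(z,x,z')$. Then for some real $c$,*
$$x=cv,\qquad f_1^*z=0,\qquad f_2^*z=c,\qquad z'\in\operatorname{span}(e_1,e_2,e_3),\qquad e_3^*z'=c\,e_3^*Rv.$$
*If $c>0$, $z\in N\cup\mathbb R_+f_2$ and $z'\in N\cup\mathbb R_+e_3$, the passages are admissible for large $j$.*

PROOF. The map $\hat H$ expands its first eigencoordinate, preserves the second and contracts the rest. The map $\hat L$ expands its first two, preserves the third and contracts the rest. Hence $f_1^*z=0$, $x\in\operatorname{span}(f_1,f_2)$, $\pi Rx=0$ and $z'\in\operatorname{span}(e_1,e_2,e_3)$. Since $D_1(R)\neq0$, the vector $x$ is a multiple of $v$. The preserved coordinates give the remaining equations.

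For the same reason, any sequence of points chosen from the initial $H$-blocks has a subsequence converging to $\hat H^kz$ with $k\ge0$, to $cf_2$, or to $c\hat H^{-k}v$ with $k\ge1$. Under the stated hypotheses these limits lie in the open set $\Omega_H$. The final $L$-blocks are treated in the same way, and the word $R$ by continuity. □

LEMMA 4. *Let $\chi$ be a real monic polynomial of degree $d$ with $\chi(0)=-1$ and $\chi(1)=0$. There are parameters arbitrarily close to $\bar\theta$ at which some word $W$ has characteristic polynomial $\chi$, and $\ker(W-I)$ is spanned by one vector whose orbit under $W$ is admissible.*

PROOF. Take $W=L^nRH^m$, where $m,n\to\infty$ and $m/n$ tends to the value of $-\log a/\log b$ at $\bar\theta$. Keep $b$ fixed, and choose $a$ so that
$$a^nb^m=\frac{e_3^*\zeta}{(f_2^*\zeta)(e_3^*Rv)},\tag{3}$$
with the right side evaluated at $\bar\theta$. Then $a\to a(\bar\theta)$.

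Put $\psi_k=n\phi_k$ for $L$-indices and $\psi_k=m\phi_k$ for $H$-indices. Changes of order $1/n$ in the $\phi_k$ make the $\psi_k$ range over any prescribed intervals modulo $2\pi$. Expand $\operatorname{tr}\Lambda^kW$ in the two eigenbases, and divide it by $|\lambda_1\cdots\lambda_k|^n|\mu_1\cdots\mu_k|^m$. This divisor tends to infinity for $1\le k<d$. By the ordering of the moduli, the quotient is
$$C_2D_2(R)+o(1)\quad(k=2),\qquad 2\operatorname{Re}\bigl(C_kD_k(R)e^{i\psi_k}\bigr)+o(1)\quad(k\ne2),\tag{4}$$
uniformly near $\bar\theta$.

Let $\rho$ range over an interval, arbitrarily close to $\rho(\bar\theta)$, at whose ends $C_2D_2(R)$ has opposite signs. Let $\psi_k+\arg(C_kD_k(R))(\bar\theta)$ range over $[0,\pi]$. For large $n$, the difference between $\operatorname{tr}\Lambda^kW$ and the value prescribed by $\chi$ has opposite signs on the $k$th pair of faces of this box. The Poincaré–Miranda theorem states that continuous functions with this sign pattern have a common zero. Since $\det W=1$, we obtain parameters $\theta_j\to\bar\theta$ and words $W_j$, with $m_j,n_j\to\infty$, whose characteristic polynomial is $\chi$.

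Let $z_j$ be any nonzero fixed vector of $W_j$. It is the entry of a passage with exit $z_j/(a^nb^m)$. Normalize $(z_j,x_j,z'_j)$ to have norm one and take a convergent subsequence. Lemma 3 shows that $z$ is a nonzero element of $\Sigma$. With (3), it also gives $e_3^*z\cdot f_2^*\zeta=f_2^*z\cdot e_3^*\zeta$. By (2), $z$ is a multiple of $\zeta$, and after a change of sign a positive multiple. The passages are then admissible for large $j$.

We have also shown that all lines of fixed vectors approach $\mathbb R\zeta$. So the fixed space is eventually one-dimensional. □

**6. Density of links.**

LEMMA 5. *There is a nonempty open set $\mathcal V\subset\Theta$ in which the parameters having a regular link are dense.*

PROOF. We work near $\bar\theta=\theta_*$, with $R=R_0$ and the cone $N$ of §5. Call a value of $\psi_k$ *good* if $\operatorname{Re}(C_kD_k(R)e^{i\psi_k})\ne0$. This excludes two values modulo $2\pi$.

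Kronecker's theorem states that the positive multiples of a vector are dense modulo one if its entries and $1$ are rationally independent. Apply it to the numbers in Lemma 2(ii), with $m$ equal to $\lfloor n\nu\rfloor$ plus a fixed integer. At $\theta_*$ we can then let $m,n\to\infty$ so that all the $\psi_k$ have prescribed limits modulo $2\pi$, and $|\alpha/a|^n|\mu_3/b|^m$ has a prescribed positive limit. We use only good limiting phases, and for $k\neq3$ we fix them once and for all.

*Step 1: The limiting action on planes.* For $\mathbf B\in\Lambda^2\mathcal P$, let $\iota\mathbf B$ be its contraction with $f_1^*$. If $\mathbf B$ represents a plane and $\iota\mathbf B\ne0$, then $\iota\mathbf B$ spans the intersection of that plane with $\ker f_1^*$. Let $\omega$ be the real bivector $i\,e_1\wedge e_2$, and let $\Delta$ be the corresponding eigencoordinate. Thus $\Delta(Rf_1\wedge Rf_2)=\operatorname{Im}D_2(R)$. Let $\pi'$ be the spectral projection of $H$ belonging to $\mu_3,\mu_4$. Then
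$$\frac{\Lambda^2H^m\,\mathbf B}{(\rho b)^m}=f_1\wedge\bigl(f_2^*(\iota\mathbf B)f_2+\hat H^m\pi'\iota\mathbf B\bigr)+o(|\mu_3/b|^m).$$
The operator $\Lambda^2L^n/(a|\alpha|)^n$ multiplies $\omega$ by $|\alpha/a|^n$, rotates $E\wedge e_3$, and tends to zero on the other eigenspaces. Since $f_1\wedge f_2=f_1\wedge v$ and $\pi Rv=0$,
$$\frac{\Lambda^2(L^nRH^m)\mathbf B}{(a|\alpha|)^n(\rho b)^m}\longrightarrow f_2^*(\iota\mathbf B)\,e\wedge e_3+y(\pi'\iota\mathbf B)\,\omega,\tag{5}$$
where
$$e=(e_3^*Rv)\lim(L/|\alpha|)^n\pi Rf_1,\qquad y(g)=\lim|\alpha/a|^n\Delta(Rf_1\wedge R\hat H^mg).$$
The vector $e\in E$ is the same for all our sequences, and $f_1^*e\neq0$ because $\psi_1$ is good. Since $D_3(R)\ne0$ and $\pi Rv=0$, we have $\Delta(Rf_1\wedge Rf_3)\neq0$. Varying $\psi_3$ and the prescribed positive limit therefore gives a dense set of functionals $y$. By (2), their compositions with $\pi'$ are dense in the dual of $\Sigma$.

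Let $z_0$ span $\Sigma\cap E$, and consider the line $\mathbf B_\xi=e\wedge(\zeta+\xi z_0)$. Choose an affine hyperplane that contains this line and misses the origin. We use it as a chart of projective space, with coordinates $(\xi,\xi_\perp)$ in which the line is $\xi_\perp=0$.

Now $\omega$ is a nonzero multiple of $e\wedge z_0$, and $e\wedge e_3$ is a nonzero multiple of some $\mathbf B_{\xi_0}$. Also $\iota\mathbf B_\xi=(f_1^*e)(\zeta+\xi z_0)$. So the projective map defined by (5) takes its values on the line, and on the line it is
$$\xi\longmapsto\xi_0+\frac{y'(\zeta+\xi z_0)}{f_2^*(\zeta+\xi z_0)},$$
where $y'$ ranges over a dense set of functionals on $\Sigma$.

Take $z_0$ so short that, for $|\xi|\le1$, the vector $\zeta+\xi z_0$ lies in the interior of $N$ and the denominator is nearly constant. Choose two sequences of exponents whose limiting maps are within $0.01$ in $C^1[-1,1]$ of
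$$\xi\longmapsto\tfrac32\xi\mp\tfrac23.\tag{6}$$
Choose a third for which $y(\pi'\iota\mathbf B_\xi)$ has a simple zero in $|\xi|<0.05$.

*Step 2: Choice of exponents.* For small $\epsilon>0$ put
$$\mathcal B=\{|\xi|\le1,\ |\xi_\perp|\le\epsilon\},\qquad \mathcal B_\pm=\mathcal B\cap\{\pm\xi\ge-0.1\}.$$
On $\mathcal B$, one of $\pm\iota\mathbf B$ lies in the interior of $N$. Call a curve in $\mathcal B$, parametrized by a $\rho$-segment, *steep* if $|d\xi_\perp/d\rho|\le\epsilon|d\xi/d\rho|$ and $|d\xi/d\rho|\ge C$. The constant $C$ is chosen below.

Take $W_\pm=L^{n_\pm}RH^{m_\pm}$ far along the first two sequences, and $m_0$ far along the third. Let $\pi_k^L$ and $\pi_k^H$ be the spectral projections of $\Lambda^kL$ and $\Lambda^kH$ for the eigenvalues of largest modulus. We claim that the following hold on a neighborhood $\mathcal U$ of $\theta_*$.

(a) Consider a nonzero passage whose exponents exceed a fixed bound, which $m_\pm,n_\pm,m_0$ all exceed. Suppose its exit lies in $N\cup\mathbb R_{\ge0}e_3$, and either $m=\infty$ or its entry lies in a plane belonging to $\mathcal B$. Then it is admissible, $f_2^*x>0$ and $e_3^*Rx>0$. If $m<\infty$, its entry lies in $N$.

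(b) The word $W_\pm$ maps $\mathcal B_\pm$ into $\mathcal B$. It maps steep curves in $\mathcal B_\pm$ to steep curves, multiplying $|d\xi/d\rho|$ by at least $1.4$.

(c) The functional $\Delta\circ\Lambda^2(RH^{m_0})$ has one strict sign on $\mathcal B\setminus\mathcal B_+$ and the other on $\mathcal B\setminus\mathcal B_-$.

(d) For each $k\ne2$ there is an open set $\mathcal N_k$ of lines in $\Lambda^k\mathcal P$ that is mapped into itself by both $\Lambda^kW_\pm$. No line in it is annihilated by $\pi^L_k\Lambda^k(RH^{m_0})$.

If (a) failed for every bound and neighborhood, we could apply Lemma 3 to a normalized sequence of counterexamples. The condition on the exits gives $c\ge0$. The limiting entry is $cf_2$ or a multiple of $\iota\mathbf B$ for some $\mathbf B\in\mathcal B$. Since $f_2^*$ and $e_3^*$ are positive on $N\setminus\{0\}$, the case $c=0$ would force $z=x=z'=0$. So $c>0$, and $z$ equals $cf_2$ or lies in the interior of $N$. Lemma 3 now gives a contradiction.

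For (b), the maps (6) send the respective $\xi$-intervals into $[-\frac56,\frac56]$, and the limiting maps have $\xi_\perp$-component identically zero. First choose $\epsilon$ small relative to their derivatives in $\xi_\perp$. Next choose the exponents and $\mathcal U$ so that the $C^1$ errors are small relative to $\epsilon$. Finally choose $C$ so that the derivatives of these two fixed maps with respect to $\rho$ are small relative to $\epsilon C$. This gives (b). Assertion (c) follows by applying $\Delta$ to (5).

For (d), one of $\pi_k^L,\pi_k^H$ has rank one. So $\Lambda^k(L^nRH^m)$, normalized as in (4), tends to an operator of rank at most one. Its trace is nonzero because $\psi_k$ is good. Its image $\ell_k$ is the same for all three sequences: for an $H$-index it is the range of $\pi_k^L$, and for an $L$-index the phase is fixed. Each limit thus sends all lines near $\ell_k$ to $\ell_k$. The normalized operator $\pi_k^L\Lambda^k(RH^m)$ has a limit with the same kernel. A small neighborhood $\mathcal N_k$ of $\ell_k$ satisfies (d) once the exponents are large and $\mathcal U$ is small.

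*Step 3: The open set.* Let $n\to\infty$ with the fixed phases, and put $\rho=\rho(\theta_*)+t|a/\alpha|^n$. Since $L$ does not depend on $\rho$,
$$\frac{\Lambda^2(L^nR)(f_1\wedge f_2)}{(a|\alpha|)^n}\longrightarrow e\wedge e_3+t\,\bigl(\partial_\rho\operatorname{Im}D_2(R)\bigr)\,\omega$$
in $C^1$ on bounded intervals of $t$. The limit lies on $\xi_\perp=0$, and its $\xi$-coordinate is a nonconstant affine function of $t$. For $k\ne2$, the normalized operator $\Lambda^k(L^nR)\pi_k^H$ tends to one with image $\ell_k$.

Take the value of $t$ at which $\xi=0$, and take $n=n_0$ large. A small neighborhood $\mathcal V\subset\mathcal U$ of the resulting parameter then has two properties. The plane $X_0=L^{n_0}R\operatorname{span}(f_1,f_2)$ traces a steep curve in $\mathcal B$ along every $\rho$-segment in $\mathcal V$. For each $k\ne2$, the image of $\Lambda^k(L^{n_0}R)\pi_k^H$ contains a line of $\mathcal N_k$.

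*Step 4: Finding a link.* Fix any $\rho$-segment in $\mathcal V$. As long as the whole curve $X_j$ lies in $\mathcal B_+$ or in $\mathcal B_-$, apply the corresponding word $W_{j+1}\in\{W_+,W_-\}$ to obtain $X_{j+1}$. By (b) the $\xi$-length grows geometrically, so this stops at some $j$. Put
$$R'=RH^{m_0}\,W_j\cdots W_1\,L^{n_0}R.$$
By (c), $\operatorname{Im}D_2(R')$ takes both signs on the segment. It is analytic, so it has a zero at which it changes sign.

At that parameter some nonzero $v'\in\operatorname{span}(f_1,f_2)$ satisfies $\pi R'v'=0$. Choose its sign so that $e_3^*R'v'\ge0$. Up to positive factors its orbit is a chain of passages, the first with $m=\infty$ and the last with $n=\infty$. Applying (a) to them from last to first shows that $R'$ is a link.

By (d) and Step 3, $\pi_k^L(\Lambda^kR')\pi_k^H\ne0$ for $k\neq2$. In the eigenbases this operator has two entries, $D_k(R')$ and, up to sign, its conjugate. So the link is regular. □

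**7. Construction of the games.** Number each player's strategies $0,\dots,\kappa-1$. Let $\mathcal S$ be the $d$-dimensional hyperplane $V_{\kappa-1}=V_{\kappa-2}$ of the score space.

LEMMA 6. *For a suitable $T$ there are an open set $\mathcal G$ of $\kappa\times\kappa$ games, open cones $\Omega_L\supset\mathcal K_L$ and $\Omega_H\supset\mathcal K_H$, and two sequences of runs, each using every strategy, with the following properties.*

(i) *There is a submersion $G\mapsto\theta(G)$ on $\mathcal G$ whose image contains $\theta^0$.*

(ii) *For each $G\in\mathcal G$ there is a linear identification of $\mathcal S$ with $\mathcal P$ under which CFP leads from $z\in\Omega_L$ to $Lz$ through the first sequence, and from $z\in\Omega_H$ to $Hz$ through the second. All switches are transversal, and the only ties among best responses are between the two strategies involved in a switch.*

The proof occupies this section.

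**7.1. Long and short runs.** Strategies $0$ and $\kappa-1$ will form a matching pennies cycle. The others will be used for times of order $\epsilon$.

Fix $0<\vartheta_1<1$ and weights $m_1=\epsilon\vartheta_1/(1-\vartheta_1)$, $m_2=\epsilon$, and $m_i=1$ for $i\ge3$. Describe player 1's score by
$$X_i=\frac{U_i-U_{i-1}}{m_i},\qquad X=X_1,\qquad g_i=\frac{X_i-X_{i+1}}\epsilon\quad(1\le i\le\kappa-2).$$
Define $\tilde X,\tilde g$ from $V$ in the same way. Let $c$ and $y$ be invertible linear functions of $g$ and $\tilde g$, specified below.

A game is determined, up to irrelevant constants, by the velocities of these coordinates. Given $\sigma,\tau>0$, vectors $r,\tilde r,l$, and matrices $K,\tilde K$ with columns $K_j,\tilde K_j$, we prescribe:

| Opponent's strategy | $(\dot X,\dot c)$ | $(\dot{\tilde X},\dot y)$ |
|---|---|---|
| $0$ | $(-1,\ r)$ | $(1,\ \tilde r)$ |
| $j=1,\dots,\kappa-2$ | $(0,\ K_j/\epsilon)$ | $(l_j/\epsilon,\ \tilde K_j/\epsilon)$ |
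| $\kappa-1$ | $(1/\sigma,\ r)$ | $(-1/\tau,\ \tilde r)$ |

On $\mathcal S$ use the coordinates $(h,c,y)$, where $h=-X$. A round starts with the run $(0,\kappa-1)$ and has four phases, each preceded by a long run.

1. Player 1 ascends from $0$ to $\kappa-1$. Strategy 2 is skipped in the first sequence and used in the second.
2. Player 2 descends to $0$, skipping strategy 2.
3. Player 1 descends to $0$, skipping strategy 1.
4. Player 2 ascends through all strategies.

Let $\mathbf L,\mathbf H$ be the linear return maps of the two sequences. They have determinant one by §2. Put $P=\det(I-w\mathbf L)$ and $Q=\det(I-w\mathbf H)$.

Player 1 switches between neighbors at $X_i=0$, skips strategy 2 at $\epsilon X_2+X_3=0$, and skips strategy 1 at $\vartheta_1X_1+(1-\vartheta_1)X_2=0$. Player 2's equations have the same form. Solving them shows that the long run-lengths, and the short run-lengths divided by $\epsilon$, extend smoothly to $\epsilon=0$. So do $\mathbf L$ and $\mathbf H$.

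To first order the short run-lengths in the four phases are $\epsilon\sigma n^{(1)}$, $\epsilon\tau n^{(2)}$, $\epsilon n^{(3)}$ and $\epsilon n^{(4)}$. In terms of the current values of $g$ and $\tilde g$,
$$n^{(1)}=(g_1+g_2,0,g_3,\dots)\ \text{ for }\mathbf L,\qquad n^{(1)}=g\ \text{ for }\mathbf H,$$
$$n^{(2)}=(\tilde g_1+\tilde g_2,0,\tilde g_3,\dots),\qquad n^{(3)}=(0,g_2+\vartheta_1g_1,g_3,\dots),\qquad n^{(4)}=\tilde g.$$
At $\epsilon=0$ the four phases successively add $\sigma\tilde Kn^{(1)}$ to $y$, $\tau Kn^{(2)}$ to $c$, $\tilde Kn^{(3)}$ to $y$, and $Kn^{(4)}$ to $c$. The four long runs last $\sigma h$, $\sigma\tau h$, $\tau h$ and $h$, and during them $(c,y)$ moves with velocity $(r,\tilde r)$. Here $h$ is increased by $l\cdot n^{(1)}$ in phase 1 and decreased by $l\cdot n^{(3)}$ in phase 3.

Call a limiting round *feasible* if $h$ stays positive, every strategy used has a positive entry in $n^{(j)}$, and every strategy skipped has a negative coordinate $g_i$ or $\tilde g_i$. On a compact set of feasible rounds, the prescribed sequence is a CFP for small $\epsilon>0$, with no extra ties. Indeed, during a phase the mover's scores are affine in time, with slopes strictly monotone in the strategy index. The feasibility conditions say that the listed strategies form their upper envelope. Outside a player's own phases, all of that player's consecutive score differences have the same sign.

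Let $\varphi$ be the length of the run of strategy 2 in phase 1, computed along the second sequence and divided by $-\epsilon\sigma$. This is a linear functional on $\mathcal S$, and $\mathbf L=\mathbf H$ on its kernel. At $\epsilon=0$ it is the value of $-g_2$ in phase 1.

Until §7.4 we take $\epsilon=0$ and $l=0$, so that $h$ is conserved.

**7.2. Four strategies.** Let $\kappa=4$. For $\vartheta_2>0$ and invertible $2\times2$ matrices $M,K$, set
$$c=(\vartheta_2(g_1+g_2),\ g_2+\vartheta_1g_1),\qquad y=K\tilde g,\qquad \tilde K=M\operatorname{diag}(\vartheta_2/\sigma,1).$$
Let $E_1,E_2$ be the coordinate projections. The phases become
$$y\mapsto y+MGc,\qquad c\mapsto c+\Pi y,\qquad y\mapsto y+ME_2c,\qquad c\mapsto c+y,\tag{7}$$
where $G=E_1$ for $\mathbf L$ and $G=E_1+Z$ for $\mathbf H$. Here
$$\Pi=\tau K\begin{pmatrix}1&1\\0&0\end{pmatrix}K^{-1},\qquad Z=\begin{pmatrix}z_1&-z_2\\-z_3&z_4\end{pmatrix},$$
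with $\det Z=0$ and $(\vartheta_1,\vartheta_2,\sigma)=(z_1,z_2,z_4)/(1+z_1)$. Every singular $Z$ with positive $z_i$ can be obtained. So can every rank one $\Pi$ of positive trace, with a locally smooth choice of $K$.

**The characteristic polynomials.** Let $W$ be the product of the four shears (7), and put $Y=\Pi M$ and $J=M+Y$. Multiplying out gives
$$\operatorname{tr}W=4+\operatorname{tr}J(G+E_2)+\operatorname{tr}(ME_2YG),$$
$$\operatorname{tr}W^{-1}=4+\operatorname{tr}J(G+E_2)+\operatorname{tr}(YE_2MG),$$
$$\det(I-W)=\det J\cdot\det\bigl(G+E_2+E_2YG/(1+\tau)\bigr).$$
Since $\det W=1$, these three numbers determine its characteristic polynomial. Choose
$$M=-\begin{pmatrix}5&3\\3.5&3\end{pmatrix},\qquad \tau=\tfrac23,\qquad K_1=(1,1),\qquad K_2-K_1=\pm(4,1).$$
Then all entries of $Y$ equal $-2$. The three numbers are $(-2,-1,7.5)$ for $\mathbf L$, and for $\mathbf H$ they are
$$\bigl(-2-z_1-\tfrac12z_2-z_3+z_4,\ \ -1-\tfrac32z_2-z_3+z_4,\ \ 7.5\,(1+z_1-\tfrac15z_4)\bigr).\tag{8}$$
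The triple (8) equals $(3.8,\,0.85,\,-3.3)$ exactly on the line
$$z_2=z_1+3.95,\qquad z_3=3.5z_1-0.575,\qquad z_4=5z_1+7.2.$$
On this line $\det Z=1.5z_1^2-6.05z_1+2.27125$, which has a simple root in $(0.4,0.42)$. Take that root. Then all the $z_i$ are positive, and
$$P=(1-w)(1+2w+2.5w^2+w^3+w^4),$$
$$Q=(1-w)(1-3.8w-0.65w^2-0.85w^3+w^4).$$
These are $P^0$ and $Q^0$ with $T=1$.

With $Y$ fixed, the map from $(M,Z)$ to the two triples is a submersion. The first triple does not depend on $Z$, and its gradients in $(M_{11},M_{22},M_{12},M_{21})$ are the independent vectors
$$(1,1,-2,0),\qquad(1,1,0,-2),\qquad(-5,-7,5.5,5).\tag{9}$$
The triple (8) is a local coordinate system on $\det Z=0$ because the root is simple.

**A stationary round.** Let superscripts indicate the phase. A round with $h=1$ returns to its starting point exactly when
$$\begin{aligned}c^{(3)}-c^{(1)}&=\Pi y^{(2)}+\tau(1+\sigma)r,& c^{(1)}-c^{(3)}&=y^{(4)}+(1+\sigma)r,\\ y^{(4)}-y^{(2)}&=ME_2c^{(3)}+(1+\tau)\tilde r,& y^{(2)}-y^{(4)}&=MGc^{(1)}+\sigma(1+\tau)\tilde r.\end{aligned}\tag{10}$$
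Take $G=E_1$. Suitable drifts $r,\tilde r$ exist if and only if
$$(1+\tau)(c^{(3)}-c^{(1)})=\Pi y^{(2)}-\tau y^{(4)},\qquad (1+\sigma)(y^{(4)}-y^{(2)})=M(\sigma E_2c^{(3)}-E_1c^{(1)}).$$
Our data satisfy $6.5<\sigma<6.6$ and $\vartheta_2>3$. Since $\sigma\neq5$, the matrix $(1+\tau)I+\sigma YE_2/(1+\sigma)$ is invertible. So these equations determine $c^{(3)},y^{(2)}$ linearly from $c^{(1)},y^{(4)}$.

Take $c^{(1)}=(z_2,z_1)$, for which $g_1>0=g_2$. Let $y^{(4)}$ be a large positive multiple of $(1,1)$. Then
$$c^{(3)}=c^{(1)}+t_0(1,1),\qquad t_0=\frac{6(z_2-\sigma z_1)}{\sigma-5}>5.$$
Thus $c^{(3)}_2>0$ and $c_1^{(3)}<\vartheta_2c_2^{(3)}$, which are the feasibility conditions for phase 3.

The vector $y^{(4)}-y^{(2)}$ is independent of the large multiple and is not parallel to $(1,1)$. Now $y=(\tilde g_1+\tilde g_2)K_1+\tilde g_2(K_2-K_1)$. So one choice of the sign of $K_2-K_1$ makes phase 2 feasible. A small change of $y^{(4)}$ makes $\tilde g_2>0$ in phase 4, which is then feasible too.

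All conditions now hold strictly, except that $\varphi=0$. Finally, move $c^{(1)}$ slightly so that $\varphi=\delta>0$, and define the drifts by (10).

**7.3. More strategies.** For $\kappa>4$ we keep the preceding construction on the first two coordinates, now denoted $c',y'$. For each $i=3,\dots,\kappa-2$ introduce a small $\omega_i>0$ and vectors $x_i,\tilde x_i\in\mathbb R^2$. Define $c_i,y_i$ by
$$g_i=c_i+x_i\cdot c',\qquad \tilde g_i=y_i+\tilde x_i\cdot y'.$$
Column $i$ of $\tilde K$ has the entry $-\omega_i$ in row $i$. Column $i$ of $K$ has the entry $\omega_i$ in row $i$ and the vector $k_0=(6,1.5)$ in its first two rows. All other new entries are zero.

At the base point we take $x_i=\tilde x_i=0$. We subtract $K_i/(1+\sigma)$ from $r$ and $\tilde K_i/(1+\tau)$ from $\tilde r$. The stationary round then persists, with $g_i=\tilde g_i=1$ in the relevant phases.

On $h=0$ the pair $(c_i,y_i)$ evolves by itself, under a matrix of determinant one of the form
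$$I+\omega_i\begin{pmatrix}0&1+\tau\\-(1+\sigma)&0\end{pmatrix}+O(\omega_i^2).$$
For small distinct $\omega_i$ these matrices have distinct nonreal eigenvalues of modulus one. They define $T$, and $(P,Q)=\theta^0$. We must show that these eigenvalues can be moved independently in $\mathbf L$ and in $\mathbf H$.

Take the eigenvalue of the $i$th pair with positive imaginary part, and normalize its eigenvector by $y_i=1$. As $\omega_i\to0$, the $(c',y')$-part of this eigenvector tends to the solution of (10) with $r=k_0/(1+\sigma)$ and $\tilde r=0$. That solution is unique because $\det(I-W)\ne0$. For this solution put
$$\bar c=\sigma c^{(1)}+c^{(3)},\qquad \bar y=\tau y^{(2)}+y^{(4)}.$$
The dual eigenvector is supported on $(c_i,y_i)$. It tends to $\frac12(\sqrt{-1}\,u,\,1)$, where $u=\sqrt{(1+\sigma)/(1+\tau)}$. The differential of the eigenvalue in $(x_i,\tilde x_i)$ is therefore
$$\tfrac12\omega_i\bigl(-\bar c\cdot dx_i+\sqrt{-1}\,u\,\bar y\cdot d\tilde x_i+o(1)\bigr).$$
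Its derivative in $\omega_i$ is common to $\mathbf L$ and $\mathbf H$, and has a nonzero imaginary limit. So it suffices that the two vectors $\bar c$ be linearly independent and the two vectors $\bar y$ be different.

For $\mathbf L$ the solution has $c^{(1)}=(0,-1)$ and $c^{(3)}=(4,0)$. For $\mathbf H$ it has
$$c^{(1)}=\tfrac{25}{11}(z_2,1+z_1),\qquad c^{(3)}=c^{(1)}+(4,1)-\tfrac{30}{11}z_4(1,1),$$
so that $c_2^{(3)}=-\frac{25}{11}z_4$. The two vectors $\bar c$ are $(4,-\sigma)$ and a positive multiple of $(1,0)$, which are independent.

By (10), modulo the range of $\Pi$ we have $\bar y\equiv-(1+\tau)^2k_0-\tau ME_2c^{(3)}$. Since the two values of $c^{(3)}_2$ differ, the two vectors $\bar y$ differ provided $M_{12}\ne M_{22}$. This fails for the matrix in §7.2, so we perturb that matrix before choosing the $\omega_i$. Move $M$ slightly along the level curve of the first triple, keeping $Y$ fixed, and adjust $Z$ to preserve the second triple. By (9) this curve has tangent $(7,1,4,4)$, so $M_{12}\neq M_{22}$ afterwards. The submersion, the independence of the vectors $\bar c$, and the construction of the stationary round all persist.

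The parameters $(\omega_i,x_i,\tilde x_i)$ now give every first-order variation of the $i$th pair of eigenvalues in the two maps. To first order they do not affect the other new pairs. The parameters $(M,Z)$, with compensating changes in the $\omega_i$, vary the two quartics and leave $T$ fixed. We therefore have a submersion onto the set $a=b=1$ at $\theta^0$.

Note also that $\varphi$ does not vanish on the new eigenvectors of $\mathbf L$ when the $\omega_i$ are small, since $g_2\ne0$ at $c^{(1)}=(0,-1)$.

**7.4. Completion of the proof of Lemma 6.** Associate with $S\in\mathcal S$ the series
$$z(w)=P(w)\sum_{n\ge0}\varphi(\mathbf L^nS)w^n.\tag{11}$$
By the Cayley–Hamilton theorem $z\in\mathcal P$. The map (11) is invertible unless $\varphi$ vanishes on an eigenvector of $\mathbf L$. Such a vector would also be an eigenvector of $\mathbf H$. The common eigenvalues are $1$ and those belonging to $T$, and we have checked that $\varphi\ne0$ on their eigenvectors.

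Thus (11) is an isomorphism. It carries $\varphi$ to $z(0)$ and $\mathbf L$ to $L$. It also carries $\mathbf H$ to $H$, because a map that agrees with $L$ on $z(0)=0$ is determined by its characteristic polynomial.

The stationary point of $\mathbf L$ corresponds to $\delta e_3$. The subspace $h=0$ corresponds to $z(1)=0$, and on it (11) does not depend on $\delta$. By Lemma 1, every point of $\mathcal K_L\cup\mathcal K_H$ has a positive multiple of the form $\delta e_3+O(\delta)$, uniformly, with the error term in $z(1)=0$. The corresponding scores have $h=1$ and lie within $O(\delta)$ of the stationary point. By Lemma 1 again, $\varphi>0$ on $\mathcal K_L$ and $\varphi<0$ on $\mathcal K_H$. Fix $\delta$ so small that all these scores start feasible rounds of the appropriate kind.

It remains to move $a$ and $b$. At $l=0$ the common left eigenvector for the eigenvalue $1$ is $h$. So the gradients of $a$ and $b$ in $(l_1,l_2)$ are the first two entries of $n^{(1)}-n^{(3)}$, at the stationary points of $\mathbf L$ and $\mathbf H$ respectively.

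The vector $\sigma n^{(1)}+n^{(3)}$ is the same at both points, because $y$ returns to its initial value and $\tilde K$ is invertible. Hence the two gradients have the same positive first entry. Their second entries differ by $(1+\sigma)g_2$, evaluated in phase 1 at the stationary point of $\mathbf H$. This is nonzero because $f_2(0)\neq0$. So the full map from our parameters to $\theta$ is a submersion.

By the implicit function theorem, for small $\epsilon>0$ we can adjust the parameters slightly and keep $\theta=\theta^0$. This gives a game $G^0$ at which $G\mapsto\theta(G)$ is a submersion, (11) is invertible, and (ii) holds on the compact sets $\mathcal K_L$ and $\mathcal K_H$.

The maps $\mathbf L,\mathbf H,\varphi$ are defined by the same two sequences in every game near $G^0$. Playing a given sequence without extra ties amounts to finitely many strict linear inequalities on the initial score. These persist on conical neighborhoods $\Omega_L,\Omega_H$ for all games in a neighborhood $\mathcal G$ of $G^0$. □

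**8. Convergence.**

PROOF OF THEOREM 1. Suppose first that $I=J=\kappa$. Take $T$, $\mathcal G$ and the cones from Lemma 6. A submersion is an open map, so we may choose $\Theta$ inside $\theta(\mathcal G)$. Let $\mathcal V$ be given by Lemma 5, and let $\mathcal O$ be the set of nonsingular games $G\in\mathcal G$ with $\theta(G)\in\mathcal V$. This set is open and nonempty. For odd $s\le d$ put
$$\chi(\lambda)=(\lambda-1)^{s-1}(\lambda^{d-s+1}-1).$$
By Lemmas 4 and 5 and the openness of $G\mapsto\theta(G)$, the conclusion of Lemma 4 holds for a dense set of games in $\mathcal O$. Fix such a game, with word $W$ and fixed vector $z_0$.

The score path from $z_0$ is closed and uses every strategy. Its time averages $p^*,q^*$ are therefore completely mixed, and $Aq^*$ and $B^Tp^*$ are constant vectors. So $(p^*,q^*)$ is a Nash equilibrium. By nonsingularity,
$$\|(p(t),q(t))-(p^*,q^*)\|\asymp\|S(t)\|/t.\tag{12}$$

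The eigenvalue $1$ has a single Jordan block. Choose $z_1,\dots,z_{s-1}$ with $(W-I)z_j=z_{j-1}$. On the complementary invariant subspace $W$ has finite order. For small $\epsilon>0$ consider the open set of vectors
$$z=\sum_{j<s}x_jz_j+z',\qquad \epsilon^j<x_j<2\epsilon^j,\qquad \|z'\|<\epsilon,$$
with $z'$ in that subspace. The coefficient of $z_j$ in $W^rz$ is $\sum_i\binom ri x_{i+j}$. For $j=0$ it exceeds $1$ and is of order $r^{s-1}$. For $j>0$ it is at most $2\epsilon^j$ times the coefficient of $z_0$.

All iterates therefore stay in a narrow cone about $z_0$, on which $W$ is admissible. Play repeats the sequence of runs defined by $W$ forever. The closed path avoids the origin, since at most two strategies of a player are ever tied for best. So both the duration of the $r$th repetition and the size of the score during it are of order $r^{s-1}$. Then $t\asymp r^s$, and (12) is of order $1/r\asymp t^{-1/s}$.

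Positive multiples of these $z$ behave in the same way. The points inside their first runs form an open cone in the score space. Pairs of beliefs near $(p^*,q^*)$ correspond bijectively to scores near the origin. So this cone gives a nonempty open set of initial conditions.

For general $I$ and $J$, take the games whose leading $\kappa\times\kappa$ block lies in $\mathcal O$ and whose other strategies are strictly dominated by strategy $0$. The scores of the first $\kappa$ strategies depend continuously on the initial beliefs. They therefore lie in the cone just constructed for a nonempty open set of beliefs. The added strategies are never played, and their weights are $O(1/t)$. The distance to $(p^*,q^*)$ is thus bounded below by a multiple of $\|S\|/t$ and above by a multiple of $(1+\|S\|)/t$, where $S$ is the score of the block. The conclusion is unchanged. □

**9. Discussion.** The slowest rate in Theorem 1 is extremal.

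PROPOSITION 1. *If a CFP in a nonsingular $\kappa\times\kappa$ game, $\kappa\ge2$, follows a cycle and converges to a completely mixed equilibrium, its distance from that equilibrium is $O(t^{-1/(2\kappa-3)})$.*

PROOF. The scores $z_r$ at the ends of successive repetitions of the cycle form an orbit of a linear map in dimension $2\kappa-3$. Hence $\|z_r\|\asymp r^j\lambda^r$ for some $\lambda\ge0$ and some integer $0\le j\le2\kappa-4$.

The duration of the next repetition is linear in $z_r$. Every strategy occurs in the cycle, so every difference between two scores of a player vanishes at some time during that repetition. Since velocities are bounded, the duration is of order $\|z_r\|$.

If $\lambda<1$, the total time would be finite. If $\lambda>1$, the elapsed time would be of order $\|z_r\|$, and (12) would rule out convergence. So $\lambda=1$ and $t\asymp r^{j+1}$. The distance is then $O(1/r)=O(t^{-1/(j+1)})$. □

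We can also locate the step of Krishna and Sjöström (1998) that fails. Their Lemmas 3 and 7 imply that, outside one closed null set of games, the run-length matrix $F$ has a semisimple eigenvalue $1$ for every robust cycle using at least three strategies per player. In our games the closed path has a run-length vector $n\ne0$ with $Fn=n$. By the identity in their §8, it also lies in the range of $F-I$. So that eigenvalue is not semisimple.

The difficulty is in the induction in their Lemma 6. It compares two matrix polynomials that are shown to agree only at $\lambda=1$, and this does not determine the orders to which their determinants vanish there. Different cycles can have different exceptional sets of games, and Theorem 1 shows that the union of these sets is dense in an open set.
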